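# Evolution without Recombination under Additive Noise: The Complexity of Gaussian Mutation and Fitness-Based Selection on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $d$-dimensional sphere function with additive standard Gaussian noise, starting at distance 1 from the optimum. We consider all algorithms that create individuals by isotropic Gaussian mutation, recommend one of these individuals, and base their decisions on observed fitness values only. Population size, selection, resampling and step-sizes are otherwise unrestricted. For $d\ge7$, and with $c>0$ an absolute constant, we prove three results.

- An expected Simple Regret $\varepsilon\in[e^{-d},c]$ costs $\Theta(d^3/\varepsilon^2)$ evaluations. A $(1+1)$-ES with resampling that knows the optimal value attains this cost. One weighted recombination reduces it to $O(d^2/\varepsilon)$.
- The optimal Cumulative Regret after $n$ evaluations is $\Theta(\min(n,d^{3/2}\sqrt n))$.
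- In fixed dimension, the best log-log slope of the Simple Regret is not $-1/2$. It lies between $-\frac12-\frac{15}{2d+30}$ and $-\frac12-\frac{c}{d\log d}$.

## 1 Introduction

Under additive noise, many Evolutionary Algorithms converge more slowly than stochastic gradient methods. This paper asks how much of that gap is forced by mutation and selection themselves, and how much could be removed by better design.

### 1.1 Evolution Strategies

An Evolution Strategy (ES) mutates a parent $x$ into $x+\sigma\mathcal N(0,I_d)$, evaluates the offspring and selects new parents. It may also recombine several individuals. Four remedies against noise are common: resampling, large populations, large mutations and recombination.

Their respective merits have mostly been studied one algorithm at a time. Arnold and Beyer [1] explain how populations can help even without recombination. Lengler and Ravi [12] observe such a benefit experimentally in a homogeneous progress model, and leave its analysis under noise open. On bit strings, Friedrich et al. [9] separate a mutation-based algorithm without resampling from an algorithm with gene pool recombination.

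We allow the first three remedies in any combination and exclude the fourth. The resulting class is a continuous, noisy, Gaussian version of the unary unbiased algorithms of Lehre and Witt [11].

### 1.2 Typical convergence behaviour

**Unrestricted algorithms.** On quadratic functions with bounded queries, Shamir [16] shows that the optimal Simple Regret has order $d^2/n$. He also proves a lower bound of order $d\sqrt n$ on the Cumulative Regret. The slope $-1$ can be reached with comparisons [7], and has been observed for an ES with recombination and population control [10].

**ESs with small mutations.** Slopes arbitrarily close to $-1/2$ are attainable [8]. Astete-Morales, Cauwet and Teytaud [2], whose paper is our starting point, prove that $-1/2$ cannot be beaten under the condition

$$\mathbb E\sigma_n^2\le D\,\mathbb E\|\tilde x_n-x^*\|^2, \tag{1}$$

where $\tilde x_n$ is the recommendation and $x^*$ the optimum. They note that (1) is unproved for many algorithms. They ask about weakening it, about almost sure bounds, and about the use of large mutations (see also [3, 5]).

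**Mutation and selection with arbitrary step-sizes.** Our lower bound needs no condition on step-sizes and has an almost sure version. It has the right order in $n$ and $d$ simultaneously, up to budgets exponential in $d$. In this range, populations and large mutations together save at most a constant factor over a $(1+1)$-ES with resampling.

Beyond this range, large mutations do improve the exponent. The fitness of an individual can be measured slightly more cheaply through its descendants than directly, and this saving compounds across scales. The optimal exponent is $\frac12+d^{-1+o(1)}$.

### 1.3 Outline of this paper

Section 2 fixes notation. Section 3.1 defines the class of algorithms, and Section 3.2 states and proves the lower bound. Section 4 analyses three algorithms: one with recombination, a $(1+1)$-ES, and a recursive progeny test that beats the slope $-1/2$. Section 5 concludes.

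## 2 Preliminaries

The objective is $f(x)=\|x-x^*\|^2$ on $\mathbb R^d$, and we call $f(x)$ the fitness of $x$. The initial point $x_0$ satisfies $f(x_0)\le1$. The $k$-th evaluation returns $y_k=f(x_k)+\xi_k$, where the $\xi_k$ are independent standard Gaussians. The Simple and Cumulative Regrets are

$$SR_n=\mathbb Ef(\tilde x_n),\qquad CR_n=\sum_{k=1}^n\mathbb Ef(x_k).$$

The slope $-\alpha$ is *reached* if $SR_n=O(n^{-\alpha})$ for fixed $d$.

The letters $c,C$ denote positive absolute constants, which may change from line to line and are not optimized. Constants $c_d,C_d$ may depend on $d$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

The squared norm of a Brownian motion in $\mathbb R^d$ is a diffusion on $[0,\infty)$ with generator

$$Lg(x)=2xg''(x)+d\,g'(x).$$

Its semigroup is given by the noncentral chi-square law:

$$P_sg(x)=e^{-\lambda}\sum_{i\ge0}\frac{\lambda^i}{i!}a_i,\qquad \lambda=\frac{x}{2s},\qquad a_i=\int_0^\infty g(2sz)\frac{z^{d/2+i-1}e^{-z}}{\Gamma(d/2+i)}\,\mathrm dz. \tag{2}$$

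See [14] for these facts and for the stochastic calculus used below.

## 3 Theoretical analysis

### 3.1 Formalization of algorithms

**Algorithm 1. Mutation-selection framework.** For $k=1,2,\dots$:

1. From a random seed and $y_1,\dots,y_{k-1}$, choose a parent index $\pi_k\in\{0,\dots,k-1\}$ and a step-size $\sigma_k\in[0,\infty)$.
2. Set $x_k=x_{\pi_k}+\sigma_kZ_k$, with a fresh $Z_k\sim\mathcal N(0,I_d)$, and observe $y_k$.
3. From the seed and $y_1,\dots,y_k$, choose the index of a recommendation $\tilde x_k\in\{x_0,\dots,x_k\}$.

**Definition 1.** A *Mutation-Selection Algorithm* is an instance of Algorithm 1 with arbitrary measurable decision rules.

#### Perimeter covered by the definition

Resampling is the choice $\sigma_k=0$. Since every past individual remains available, the definition includes:

- the $(\mu,\lambda)$-ES and $(\mu+\lambda)$-ES without recombination, with growing populations, archives or islands;
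- success-based step-size rules and mutative self-adaptation of a scalar step-size;
- races and other adaptive resampling rules based on fitness values;
- scale mixtures of Gaussians, such as isotropic Cauchy mutations;
- selection by exact Bayesian inference on the whole genealogy.

The decision rules do not see coordinates or mutation vectors. Thus cumulative step-size adaptation, covariance matrix adaptation and surrogate models on the search space are excluded. So are recombination and rescaled mutations. Condition (1) permits some of these, so neither our class nor that of [2] contains the other.

### 3.2 Lower bound for Mutation-Selection Algorithms

Set

$$\gamma=\frac{30}{d+30},\qquad \alpha_d=\frac1{2-\gamma}=\frac12+\frac{15}{2d+30}.$$

**Theorem 1.** *Let $d\ge7$ and $f(x_0)=1$. On the noisy sphere, every Mutation-Selection Algorithm satisfies, for every $n$,*

$$\mathbb E\big[f(\tilde x_n)^{-(2-\gamma)}\big]\le3+\frac{Cn}{d^3},\qquad \mathbb E\big[f(\tilde x_n)^{-1}\big]\le1+\frac{C\cdot CR_n}{d^3}. \tag{3}$$

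*Consequently,*

$$SR_n\ge c\,(1+n/d^3)^{-\alpha_d},\qquad CR_n\ge c\min(n,d^{3/2}\sqrt n),$$

*and $\limsup_n n^{\alpha_d}f(\tilde x_n)>0$ almost surely.*

**Remark 1 (Idea of the proof).** Given the observations, fitness evolves along each lineage as a diffusion. Mutation pushes it upwards. It drifts downwards only where the derivative $p$ of the log-likelihood is below $-d/(4X)$, with $X$ the current fitness. We bound a weighted integral of $p^4$ over the *entire* genealogy by $Cn$. This controls all lineages at once, so the population size and the selection rule never enter.

The likelihood recursion below is standard message passing, used on genealogies for instance in [13]. The computation along an edge is in the style of Bakry and Émery [4].

#### The genealogy and its likelihoods

Fix $n$ and translate so that $x^*=0$. Until the end of the proof, assume that the step-sizes are bounded by some constant. All $x_k$ then have moments of every order.

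Realize mutation $k$ as a Brownian path from $x_{\pi_k}$ to $x_k$, of duration $s_k=\sigma_k^2$. These paths are the edges of a tree $\mathcal T$. For $u=(k,a)$ with $a\in[0,1]$, let $B_u$ be the position on edge $k$ at time $t=as_k$, and let $X_u=\|B_u\|^2$. The individuals *below* $u$ are $k$ and its descendants. Write

$$\int_{\mathcal T}\phi=\sum_{k=1}^ns_k\int_0^1\phi_{(k,a)}\,\mathrm da.$$

We also reveal the observations continuously. Realize $y_m$ as $Y_m(1)$, where $Y_m(r)=rf(x_m)+\beta_m(r)$ and the $\beta_m$ are independent real Brownian motions. At *observation time* $\tau\in[0,n]$, the path $Y_m$ is known up to $r_m=\min(1,(\tau-m+1)_+)$. Let $\mathcal F_\tau$ be generated by these data and the seed.

For each $\tau$, define from the leaves upwards

$$q_k(x)=e^{xY_k(r_k)-r_kx^2/2}\prod_{j:\pi_j=k}P_{s_j}q_j(x),\qquad q_{(k,a)}=P_{(1-a)s_k}q_k.$$

Individuals not yet observed contribute the factor 1. Set

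$$p_u=(\log q_u)'(X_u),\qquad J_u=-(\log q_u)''(X_u).$$

When $\tau$ is not specified, it equals $n$.

All decisions are functions of the seed and the observations. Hence, by Bayes' formula, the hidden paths given $\mathcal F_\tau$ have the law of Brownian motion on the known tree, reweighted by

$$\prod_m\exp\big(f(x_m)Y_m(r_m)-r_mf(x_m)^2/2\big).$$

The Markov property gives two consequences.

**(B1)** Given $\mathcal F_\tau$ and $B_u$, the subtree below $u$ is Brownian motion started at $B_u$, reweighted by the factors of the individuals below $u$. The normalizing constant is $q_u(X_u)$.

**(B2)** Given $\mathcal F_n$, the path along each edge is the Doob transform associated with $q_u$. Thus, for a Brownian motion $W$,

$$\mathrm dX=(d+4Xp)\,\mathrm dt+2\sqrt X\,\mathrm dW.$$

**Lemma 1.** *At every observation time, $q_u$ is log-concave. In particular, $J_u\ge0$.*

**Proof.** Consider the positive log-concave functions on $[0,\infty)$ that are smooth and bounded, with bounded derivatives. This class contains the observation factors and is closed under products. It suffices to show that it is closed under $P_s$. By (2), only log-concavity needs an argument.

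Let $G(z)=e^{-z}g(2sz)$. Integration by parts shows that $a_i/a_{i+1}$ is the mean of the nondecreasing function $-G'/G$ under the density proportional to $G(z)z^{d/2+i}$. These laws increase stochastically with $i$. So $a_{i+1}/a_i$ is nonincreasing, a classical moment inequality (cf. [6]).

Put $F(\lambda)=\sum a_i\lambda^i/i!$. Then $F'/F$ is the mean of $a_{i+1}/a_i$ under weights proportional to $a_i\lambda^i/i!$. These laws increase stochastically with $\lambda$. Hence $F$, and therefore $P_sg$, is log-concave. ∎

For fixed $u=(k,a)$, let $\mathcal G_\tau=\mathcal F_\tau\vee\sigma(B_u)$ for $k-1\le\tau\le n$.

**Lemma 2.** *As functions of $\tau$, both $p_u$ and $p_u^2-J_u$ are continuous $\mathcal G_\tau$-martingales starting at 0. Their moments of each order are bounded uniformly in $u$ and $\tau$.*

**Proof.** Choose a unit vector $e\perp B_u$ measurably from $B_u$. Translate the subtree below $u$ by $\delta e$. This changes $X_u$ into $X_u+\delta^2$. It changes the fitness of each $m$ below $u$ by $g_m=2\delta\,e\cdot x_m+\delta^2$. By (B1),

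$$\frac{q_u(X_u+\delta^2)}{q_u(X_u)}=\mathbb E[R_\tau(\delta)\mid\mathcal G_\tau],\qquad R_\tau(\delta)=\prod_{m\text{ below }u}e^{g_m\beta_m(r_m)-r_mg_m^2/2}.$$

We may differentiate in $\delta$ under the expectation, because for fixed data the observation factors have bounded derivatives in position.

Enlarge the filtration by revealing mutation path $m$ at time $m-1$. During the observation of an individual $m$ below $u$ we have $\mathrm dR=Rg_m\,\mathrm d\beta_m$, and otherwise $R$ is constant. The Taylor coefficients of $R$ at $\delta=0$ are therefore local martingales. They are polynomials in the $e\cdot x_m$, $\beta_m(r_m)$ and $r_m$, so they are martingales with uniformly bounded moments of each order. Their projections on $\mathcal G_\tau$ have the same properties.

The projected coefficients of $\delta^2$ and $\delta^4$ are $q_u'/q_u=p_u$ and $q_u''/(2q_u)=(p_u^2-J_u)/2$. Both vanish at $\tau=k-1$, when $q_u\equiv1$. Continuity in $\tau$ follows by dominated convergence in the Gaussian integrals defining $q_u$ and its derivatives. ∎

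Write $\mathbb E_u=\mathbb E[\,\cdot\mid\mathcal G_{k-1}]$. This conditioning fixes $s_k$ and $X_u$. Put

$$I=\mathbb E_up_u^2,\qquad H=(\mathbb E_uJ_u^2)^{1/2}.$$

The next lemma controls the effect of adaptive sampling on the higher moments of $p_u$.

**Lemma 3.** *We have $I\le H$ and $\mathbb E_up_u^4\le144H^2$. For $0\le\theta\le1$,*

$$\big|\mathbb E_u[(1-2\theta)p_uJ_u-(1-\theta)p_u^3]\big|\le(5-4\theta)\sqrt I\,H.$$

**Proof.** Work under $\mathbb E_u$, and let subscripts denote observation time. By Lemma 2, $I=\mathbb E_uJ_n\le H$. Let $A$ be the quadratic variation of $p$ in observation time. Then $J-A$ is a martingale. Since $J\ge0$, the classical energy argument gives

$$\mathbb E_uA_n^2=2\mathbb E_u\!\int(A_n-A_\tau)\,\mathrm dA_\tau=2\mathbb E_u\!\int(J_n-J_\tau)\,\mathrm dA_\tau\le2\mathbb E_u[J_nA_n].$$

Hence $\|A_n-J_n\|_2\le H$ and $\|A_n\|_2\le2H$. Itô's formula gives

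$$\mathbb E_up_n^3=3\mathbb E_u[p_nA_n],\qquad \mathbb E_up_n^4=6\mathbb E_u\!\int p_\tau^2\,\mathrm dA_\tau\le6\mathbb E_u[p_n^2A_n].$$

Cauchy–Schwarz yields the fourth moment bound. It also yields the last claim, because

$$(1-2\theta)J-3(1-\theta)A=-(2-\theta)J-3(1-\theta)(A-J).\qquad∎$$

#### Summing over the genealogy

We use two weights. The first is $w(x)=x$. For the second, fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and put

$$\omega(x)=\exp\Big(\gamma\int_1^x\chi(t)\frac{\mathrm dt}{t}\Big).$$

Then $\omega(x)=x^\gamma$ for $x\le1$. For $x\ge1$ we have $1\le\omega\le2$ and $L\omega\ge-C/x$.

**Lemma 4.** *For either weight $w$, let $\theta=Xw'(X)/w(X)$ and*

$$D_w=4w(X)\big[XJ^2+(1-2\theta)pJ-(1-\theta)p^3\big]+p^2Lw(X).$$

*Then $\mathbb E\int_{\mathcal T}D_w\le\sum_{k=1}^n\mathbb E\,w(f(x_k))$.*

**Proof.** Along an edge, $\partial_tq+Lq=0$. So $\ell=\log q$ satisfies

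$$\partial_t\ell+2x(\ell''+\ell'^2)+d\,\ell'=0.$$

Differentiate in $x$ and apply Itô's formula with (B2). This gives

$$\mathrm dp=2(J-p^2)\,\mathrm dt-2\sqrt X\,J\,\mathrm dW.$$

The drift of $w(X)p^2$ is therefore

$$w\,[4p(J-p^2)+4XJ^2]+p^2(Lw+4Xpw')-8Xw'pJ=D_w.$$

The drift and the squared diffusion coefficient are bounded by $1+1/X$ times a polynomial in $X,|p|,J$. Since $\|x\|^{-4}$ is superharmonic, induction gives

$$\mathbb EX_{(k,a)}^{-2}\le\sum_{j<k}\mathbb Ef(x_j)^{-2}\le2^k.$$

With Lemma 2, this justifies taking expectations:

$$\mathbb E\int_{\mathcal T}D_w=\sum_{k=1}^n\mathbb E\big[(wp^2)_{(k,1)}-(wp^2)_{(k,0)}\big]. \tag{4}$$

At individual $k$, the recursion for $q_k$ gives

$$p_{(k,1)}=\beta_k(r_k)+\sum_j\mathbf 1_{\{\pi_j=k\}}\,p_{(j,0)}.$$

By Lemma 2, the summands are continuous martingales for $\mathcal F_\tau\vee\sigma(x_k)$, starting at 0. During each observation at most one of them changes, so they are orthogonal. Thus

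$$\mathbb E(wp^2)_{(k,1)}=\mathbb E\,w(f(x_k))+\sum_j\mathbb E\big[\mathbf 1_{\{\pi_j=k\}}(wp^2)_{(j,0)}\big].$$

Substitute this in (4). The terms at $(j,0)$ cancel, except for the children of $x_0$, whose contribution is nonpositive. ∎

**Lemma 5.** *We have*

$$\mathbb E\int_{\mathcal T}X\min(X,1)^\gamma p^4\le Cn,\qquad \mathbb E\int_{\mathcal T}X^2p^4\le72\,CR_n.$$

**Proof.** For $w(x)=x$,

$$D_w=4X^2J^2-4XpJ+d\,p^2\ge2X^2J^2.$$

Lemmas 3 and 4 give the second bound.

Now take $w=\omega$, and put $m=5-4\gamma$. Since $\gamma d=30(1-\gamma)$ and $\gamma\le30/37$,

$$\gamma(d-2+2\gamma)-\tfrac65m^2=\gamma(16-17.2\gamma)\ge0.$$

For $X\le1$ we have $\theta=\gamma$ and $L\omega=\gamma(d-2+2\gamma)\omega/X$. Lemma 3 then gives

$$\mathbb E_uD_\omega\ge\omega\Big[4XH^2-4m\sqrt I\,H+\frac{6m^2I}{5X}\Big]\ge\frac23\omega XH^2.$$

For $X>1$, Lemma 3 and Young's inequality give

$$\mathbb E_uD_\omega\ge\omega\big[4XH^2-20H^{3/2}-CH/X\big]\ge\frac23\omega XH^2-CX^{-3}.$$

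So in both cases $\mathbb E_uD_\omega\ge\frac23\omega XH^2-C(1+X)^{-2}$.

Given the past at its creation, each edge is an unconditioned Brownian path. Also $L(1+x)^{-1}\le-(1+x)^{-2}$. By Dynkin's formula, each edge contributes at most 1 to $\mathbb E\int_{\mathcal T}(1+X)^{-2}$. Lemma 4 and $\omega\le2$ now give $\mathbb E\int_{\mathcal T}\omega XJ^2\le Cn$. Conclude with Lemma 3 and $\omega\ge\min(X,1)^\gamma$. ∎

**Proof of Theorem 1.** Let $h$ be one of

$$h_1(x)=x^{-2}\Big(\frac x{1+x}\Big)^\gamma,\qquad h_2(x)=\frac1x.$$

In both cases $b=-xh'/h$ is nondecreasing with values in $[1,2]$. Hence $x^2h''/h=b^2+b-xb'\le b^2+b$, and $Lh\le-bh(d-6)/x$. By (B2), the drift of $h(X)$ given $\mathcal F_n$ is

$$Lh+4Xph'\le bh\Big(4|p|-\frac{d-6}X\Big)\le\frac{54}{(d-6)^3}\,h(X)X^3p^4.$$

The last step uses $4|p|\le3t+p^4/t^3$ with $t=(d-6)/(3X)$.

Given $\mathcal F_n$, the lineage from $x_0$ to $\tilde x_n$ is a fixed sequence of edges. Apply Itô's formula along it, using localization and Fatou's lemma since $h\ge0$. Then bound the integral over this lineage by the integral over $\mathcal T$:

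$$\mathbb E\,h(f(\tilde x_n))\le h(1)+\frac{54}{(d-6)^3}\,\mathbb E\int_{\mathcal T}h(X)X^3p^4.$$

We have $x^3h_1\le x\min(x,1)^\gamma$, $x^3h_2=x^2$ and $x^{-(2-\gamma)}\le1+2h_1$. Since $d-6\ge d/7$, Lemma 5 proves (3) for bounded step-sizes. The constants do not depend on the bound.

Now take a general algorithm. Modify it so that, once it requests a step-size above $\bar\sigma$, it only re-evaluates and recommends $x_0$. The probability $\epsilon$ of such a request within $n$ steps tends to 0 as $\bar\sigma\to\infty$. The modified Cumulative Regret is at most $CR_n+n\epsilon$. Restricting expectations to the event of no such request and using monotone convergence gives (3).

Jensen's inequality gives the bound on $SR_n$. Fatou's lemma gives $\liminf_n n^{-1}f(\tilde x_n)^{-(2-\gamma)}<\infty$ almost surely, which is the almost sure claim.

Finally, apply the second inequality of (3) at time $k\le n$, with $x_k$ as the recommendation. By Jensen's inequality, $\mathbb Ef(x_k)\ge(1+C\cdot CR_n/d^3)^{-1}$. Summing over $k$ gives $CR_n(1+C\cdot CR_n/d^3)\ge n$, which implies the bound on $CR_n$. ∎

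## 4 Tightness of the lower bound

Throughout this section $d\ge1$ and $f(x_0)\le1$.

### 4.1 Fast convergence: one recombination

We first record a variant of Shamir's estimator [16] for comparison. Create $m$ independent pairs $x_i,x_i'$ of offspring of $x_0$, with $\sigma^2=1/d$ and noisy values $y_i,y_i'$. Recommend the weighted recombination

$$\tilde x=x_0-\frac1m\sum_{i=1}^m\frac d4(y_i-y_i')(x_i-x_i').$$

By the Gaussian moment formulas, each summand has mean $x_0-x^*$ and second moment

$$(d+2)f(x_0)+\frac{d+2}2+\frac{d^2}4\le5d^2.$$

So $SR_{2m}\le5d^2/m$. The weights depend on fitness values only, and the final recombination is the only departure from Algorithm 1.

### 4.2 Slow convergence: a matching (1+1)-ES

The next algorithm realizes the classical scale-invariant step-size from fitness values. It uses the fact that $\min f=0$, which Theorem 1 also allows.

**Algorithm 2.** At generation $t=0,1,\dots$, set $\varepsilon_t=(1-\frac1{8d})^t$ and $r_t=\lceil d^2/\varepsilon_t^2\rceil$. Always recommend the current parent.

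1. Average $r_t$ evaluations of the parent to obtain $\hat X$.
2. Create one offspring with $\sigma=\sqrt{\hat X_+}/d$.
3. Average $r_t$ fresh evaluations of each of the two individuals, and keep the one with the lower average.

**Theorem 2.** *On the noisy sphere, Algorithm 2 satisfies*

$$SR_n\le C\min(1,d^{3/2}/\sqrt n),\qquad CR_n\le C\min(n,d^{3/2}\sqrt n).$$

**Proof.** Let $X_t$ be the fitness of the parent. The offspring's fitness exceeds it by $\Delta=2\sigma\sqrt{X_t}\,G+\sigma^2\|Z\|^2$, where $G$ is the radial component of $Z$. Let $\zeta\sim\mathcal N(0,2/r_t)$ be the comparison error. A wrong decision requires $|\Delta|\le|\zeta|$, so

$$X_{t+1}-X_t\le\min(\Delta,0)+|\zeta|.$$

Given $X_t$ and $\hat X$,

$$\mathbb E\min(\Delta,0)\le\mathbb E[\Delta\mathbf 1_{G<0}]=\frac1d\Big(-\sqrt{\tfrac2\pi X_t\hat X_+}+\tfrac12\hat X_+\Big)\le\frac{-X_t+5|\hat X-X_t|}{4d}.$$

Hence $\mathbb EX_{t+1}\le(1-\frac1{4d})\mathbb EX_t+3\varepsilon_t/d$, and by induction $\mathbb EX_t\le24\varepsilon_t$. The offspring has expected fitness $\mathbb E[X_t+\hat X_+/d]\le C\varepsilon_t$.

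If evaluation $n$ belongs to generation $t$, then $n\le3\sum_{i\le t}r_i\le Cd^3/\varepsilon_t^2$. Thus $\varepsilon_t\le C\min(1,d^{3/2}/\sqrt n)$, and both bounds follow. ∎

**Corollary 1.** *Let $d\ge7$ and $f(x_0)=1$. Among Mutation-Selection Algorithms on the noisy sphere, the optimal $CR_n$ is $\Theta(\min(n,d^{3/2}\sqrt n))$. For $e^{-d}\le\varepsilon\le c$, the least budget giving $SR_n\le\varepsilon$ is $\Theta(d^3/\varepsilon^2)$.*

**Proof.** Combine Theorems 1 and 2, noting that $\varepsilon^\gamma\ge e^{-30}$ in this range. ∎

### 4.3 Beyond the slope −1/2: recursive progeny tests

The term of order $1/d$ in $\alpha_d$ cannot be removed.

**Theorem 3.** *For every $d\ge1$, some Mutation-Selection Algorithm reaches the slope $-\frac12-\frac{c}{d\log(2d)}$ on the noisy sphere.*

A worse parent has offspring with more variable fitness. So if we measure two offspring and then preferentially remeasure the apparently *worse* one, the total is slightly more sensitive to the parent's fitness. We apply this idea recursively.

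Put $\kappa=1/(40d)$ and $v=\kappa^{-2}$. Let $\mathcal W_2$ be the quadratic Wasserstein distance. A *test* of scale $s$, cost $N$ and accuracy $\eta$ is a procedure within Algorithm 1 that takes an individual $x$, makes $N$ evaluations of new descendants of $x$, and returns a number $T$. With $z=f(x)/s$, we require for all $z\ge0$:

$$|\mathbb ET-z|\le\eta z^2,\qquad \mathcal W_2\big(T,\mathcal N(z,v)\big)\le\eta(1+z^2),\qquad \|T\|_4\le2\sqrt v\,(1+z^2). \tag{5}$$

By rotation invariance, the law of $T$ depends only on $z$. One re-evaluation divided by $\kappa$ is a test of scale $\kappa$, cost 1 and accuracy 0.

We use a theorem of Rio [15]: for i.i.d. centred real variables $\zeta_i$ with variance $\rho^2>0$,

$$\mathcal W_2\Big(M^{-1/2}\sum_{i=1}^M\zeta_i,\ \mathcal N(0,\rho^2)\Big)\le\frac{C\|\zeta_1\|_4^2}{\rho\sqrt M}.$$

This distance is also at most $2\rho$. Taking the geometric mean bounds it by

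$$C\|\zeta_1\|_4\,M^{-1/4}. \tag{6}$$

**Lemma 6.** *There are $\eta\in(0,\frac12]$ and an integer $M\le Cd^C$, depending only on $d$, with the following property. Every test of accuracy $\eta$, scale $s$ and cost $N$ yields a test of accuracy $\eta$, scale $s/\Lambda$ and cost $M(3N+2)$, where*

$$3M\Big(1+\frac1{100d}\Big)\le\Lambda^2\le4M.$$

**Proof.** We write $K$ for quantities at most $Cd^C$, independent of the test, of $\eta\le\frac12$ and of $M$.

A *trial* on $x$ proceeds as follows.

1. Create two offspring with $\sigma^2=s$ and test each, obtaining $T_1,T_2$.
2. Choose the first with probability $\frac12(1+\sin\kappa(T_1-T_2))$, and otherwise the second.
3. Test the chosen one again, obtaining $T_3$, and return $V=T_1+T_2+T_3$.

A trial costs $3N+2$ evaluations. Put $\nu=f(x)/s$. The offspring fitnesses divided by $s$ are independent noncentral chi-square variables $z_1,z_2$, with $d$ degrees of freedom and noncentrality $\nu$. Given $(z_1,z_2)$, the law of $V$ does not depend on $\nu$. Let $\mu(\nu)$ and $\rho(\nu)$ be the mean and standard deviation of $V$. By (5), $\|V\|_4\le K(1+\nu^2)$.

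*Step 1: dependence on $\nu$.* The likelihood ratio of $(z_1,z_2)$ relative to $\nu=0$ is

$$Q_\nu=\mathbb E_0\big[e^{\sqrt\nu(G_1+G_2)-\nu}\mid z_1,z_2\big],$$

where $G_i$ is the first coordinate of the standard Gaussian vector in mutation $i$. In the Hermite expansion of the exponential, odd terms have conditional mean zero. Therefore, for $\nu\le1$,

$$\|Q_\nu-1-\nu S\|_2\le C\nu^2,\qquad S=\frac{z_1+z_2-2d}{2d}.$$

Put $b=\mathbb E_0[SV]$. For $\nu\le1$, apply Cauchy–Schwarz with $V$ and with $V^2$. For $\nu\ge1$, use the bound on $\|V\|_4$. We get, for all $\nu\ge0$,

$$|\mu(\nu)-\mu(0)-b\nu|\le K\nu^2,\qquad|\rho(\nu)-\rho(0)|\le K(\sqrt\nu+\nu^2). \tag{7}$$

*Step 2: the gain for an exactly Gaussian test.* Suppose first that $T\sim\mathcal N(z,v)$, and take $\nu=0$. With $\Delta=z_1-z_2$,

$$\mathbb E[V\mid z_1,z_2]=\tfrac32(z_1+z_2)+\tfrac1{2e}\Delta\sin\kappa\Delta.$$

Differentiating the chi-square density in its scale shows that $\mathbb E_0[Sg(z_1,z_2)]$ equals $1/d$ times the derivative of $\mathbb E_0g(tz_1,tz_2)$ at $t=1$. Hence

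$$b=3+\frac1{2ed}\,\mathbb E_0\big[\Delta\sin\kappa\Delta+\kappa\Delta^2\cos\kappa\Delta\big].$$

The bracket lies between $2\kappa\Delta^2-\frac23\kappa^3\Delta^4$ and $2\kappa\Delta^2$. Since $\mathbb E_0\Delta^2=4d$ and $\mathbb E_0\Delta^4=48d^2+96d$, we obtain $3+1.4\kappa\le b\le3.04$.

The sum of the three Gaussian errors is independent of $z_1,z_2$ and of the choice, because the choice involves only the difference of the first two errors. The sum of the three values of $z$ has variance at most $3(2d+2d+4d)=24d$. Thus $3v\le\rho(0)^2\le3v(1+0.005/d)$, and

$$3\Big(1+\frac{0.018}d\Big)\le\frac{vb^2}{\rho(0)^2}\le3.1.$$

*Step 3: an approximate test.* Still at $\nu=0$, draw two test results in advance for each offspring. Couple each with an exactly Gaussian result using (5), and use the same uniform variable for the choice. The two choices differ with probability at most $K\eta$. By Hölder's inequality, the two versions of $V$ differ by at most $K\eta^{1/4}$ in $L^2$. So $b$ and $\rho(0)$ change by at most $K\eta^{1/4}$.

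Fix $\eta$ to be a sufficiently small inverse polynomial in $d$. Then $b\ge2$, $\rho(0)\ge\sqrt v$, and

$$3\Big(1+\frac1{100d}\Big)\le\frac{vb^2}{\rho(0)^2}\le4.$$

*Step 4: the new test.* Let $\bar V$ be the average of $M$ independent trials, and define

$$\Lambda=\frac{b\sqrt{Mv}}{\rho(0)},\qquad T'=\frac\Lambda b\big(\bar V-\mu(0)\big),\qquad z=\Lambda\nu.$$

The numbers $b,\mu(0),\rho(0)$ depend only on $d$ and the old test. Step 3 gives the required bounds on $\Lambda$.

By (7), $|\mathbb ET'-z|\le Kz^2/\Lambda$. The standard deviation of $T'$ is $\sqrt v\,\rho(\nu)/\rho(0)$, which is within $KM^{-1/4}(1+z^2)$ of $\sqrt v$. Together with (6), this gives

$$\mathcal W_2\big(T',\mathcal N(z,v)\big)\le KM^{-1/4}(1+z^2).$$

Finally, $\mathbb E(T'-\mathbb ET')^4\le3(\operatorname{Var}T')^2+M^{-1}\mathbb E(V-\mu(\nu))^4$. Hence

$$\|T'\|_4\le z+3^{1/4}\sqrt v+KM^{-1/4}(1+z^2).$$

Taking $M=\lceil(K/\eta)^4\rceil$ restores all three conditions in (5). ∎

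**Proof of Theorem 3.** Iterate Lemma 6, starting from the direct test. This gives tests of scales $s_j$ and costs $N_j$, with

$$N_j+1\le2(3M)^j,\qquad s_j^{-2}\ge(3M)^{j(1+\delta)},\qquad \delta=\frac{\log(1+\frac1{100d})}{\log(3M)}\ge\frac c{d\log(2d)}.$$

Thus $N_j\le2s_j^{-2/(1+\delta)}$. Also $s_{j+1}\ge s_j/(2\sqrt M)$.

Fix $\varepsilon=2^{-i}$ with $i\ge1$. Starting from $x_0$, run one phase for each $a=1,\frac12,\dots,2\varepsilon$. We show that a phase starting at fitness at most $a$ ends at fitness at most $a/2$, except with probability $2\varepsilon^4$.

Create $\lceil C_di\rceil$ offspring with $\sigma^2=a$. Each has fitness at most $a/8$ with probability at least $c_d$. So, except with probability $\varepsilon^4$, one of them has fitness at most $a/8$ and all have fitness at most $R=C_d'ia$.

If $R\le s_0$, use the last test with $s_j\ge R$. Otherwise use the direct test. For an offspring of fitness $X\le R$, the variable $s_jT$ then has mean in $[X/2,3X/2]$ and standard deviation at most $C_dia$. A median of means, with at most $C_di^3$ calls per offspring, estimates all these means within $a/32$, except with probability $\varepsilon^4$. Keep the offspring with the least estimate. Its fitness is at most $2(3a/16+a/16)=a/2$.

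The whole run has a deterministic cost of at most $C_di^5\varepsilon^{-2/(1+\delta)}$. It fails with probability at most $2i\varepsilon^4$. In all cases, the distance from its output to $x^*$ is at most 1 plus the mutation lengths of the $O(i^2)$ candidate offspring. The output's fitness therefore has $L^2$ norm at most $C_di^4$. By Cauchy–Schwarz, its expectation is at most $C_d\varepsilon$.

Perform these runs for $i=1,2,\dots$, recommending the output of the last completed one. This reaches the slope $-\alpha$ for every $\alpha<(1+\delta)/2$. ∎

**Remark 2 (Mutation lengths must be hidden).** Suppose the algorithm were told the length of each mutation. Create two offspring of $x$ with $\sigma=1$. Average $r=\lceil1/\varepsilon\rceil$ evaluations of each, and subtract its squared mutation length. The difference $U$ of the two results has law $\mathcal N(0,8f(x)+2/r)$. So $(U^2-2/r)/8$ is an unbiased estimate of $f(x)$, with standard deviation $O(f(x)+\varepsilon)$. Using it in place of $s_jT$ above reaches $-\alpha$ for every $\alpha<1$. Theorem 1 therefore needs its restriction to fitness values.

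## 5 Conclusions

On the sphere with additive Gaussian noise and $d\ge7$, Gaussian mutation and fitness-based selection need $\Theta(d^3/\varepsilon^2)$ evaluations for a precision $e^{-d}\le\varepsilon\le c$. No population structure, resampling scheme or step-size rule within Definition 1 improves this order. One weighted recombination improves it by a factor of order at least $d/\varepsilon$.

The supremum $\alpha^*(d)$ of the exponents reached by this class satisfies

$$\frac12+\frac c{d\log d}\le\alpha^*(d)\le\frac12+\frac{15}{2d+30}.$$

Large mutations can thus beat the slope $-1/2$, as suggested in [2]. Within this class, the gain vanishes as the dimension grows.

### Further work

A factor $\log d$ separates our two bounds on $\alpha^*(d)-\frac12$, and Theorem 1 does not cover $d\le6$. The proof also uses the spherical symmetry of $f$ and the Gaussian law of the noise. It remains to determine the complexity on general quadratic functions, and with a limited number of two-parent recombinations.
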